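# Worst-Case Dynamics for Guaranteed Reachability of Unknown Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a control-affine system is known only through its dynamics at one state and Lipschitz bounds on their variation, its guaranteed reachable set (GRS) consists of the states that every consistent system can reach. Existing methods underapproximate this set by integrating velocities common to all such systems. We study how far these methods can be improved by constructing worst-case systems. We assume that inputs lie in a ball, that the system is initially fully actuated, possibly on an invariant subspace, and that an interior input cancels the initial drift. If the singular values of the initial input matrix are equal, the known ball underapproximation is exact, at every horizon, on the half-space opposing the drift. For systems known to be driftless, guaranteed velocities produce the entire GRS over short horizons if and only if the condition number of that matrix is below $1+\sqrt2$. Under uncertain drift, we determine the GRS exactly over short horizons in two cases: equal singular values, and planar systems with zero initial drift and condition number below $1+\sqrt2$. We apply the results to the two examples of Shafa and Ornik.

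## I. Introduction

The operator of a damaged vehicle needs to know which objectives remain achievable before a new model is available. Ornik [1] and Shafa and Ornik [2] formalized this question through the *guaranteed reachable set (GRS)*. They underapproximated it using the *guaranteed velocity set (GVS)*, which collects the velocities available to every system consistent with the data. When their method fails to certify a target, either some consistent system cannot reach the target or the method is conservative. Determining when the GVS generates the entire GRS is posed as an open problem in [2].

The main contribution of this paper is a construction of consistent systems that meet underapproximations of the GRS exactly. We work in the setting of [2], with the added assumption that an interior input cancels the initial drift, and obtain three results.

1. If the initial input matrix has equal singular values, the ball underapproximation of [2] omits no state of the GRS in the half-space opposing the drift, at any horizon (Theorem 1).
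2. Over short horizons, an explicit inequality decides, apart from borderline cases, in which directions guaranteed velocities are optimal (Theorem 2). For systems known to be driftless, they are optimal in all directions precisely when the condition number is below $1+\sqrt2$ (Theorem 3).
3. Over short horizons and under uncertain drift, we determine the GRS exactly for equal singular values, and for planar systems with zero initial drift and condition number below $1+\sqrt2$ (Theorem 4). This includes the directions in which guaranteed velocities fall short.

The closest earlier results appear in [1], which shows that its ball has maximal radius inside the GVS and gives a scalar example in which the underapproximation equals the GRS. Later work uses other subsets of the GVS [2], [3], extends the method to manifolds [4], and synthesizes controllers from it [5], [6]. Overapproximations from similar information are developed in [7]. We are not aware of an earlier determination of the GRS in a case where it exceeds the set generated by the GVS.

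Our approach compares three turning rates along a time-optimal trajectory: those of the state, the costate, and the input. If the state turns quickly enough, one Lipschitz system realizes the pointwise worst case along the whole trajectory. Otherwise every consistent system can save time. The argument draws on Kirszbraun's theorem [8], the optimality conditions of isotonic regression [9], the use of nonnegative stresses in rigidity theory [10], and the supporting-hyperplane proofs of sufficiency in optimal control [11].

Section II states the problem. Section III constructs extremal trajectories and worst-case systems, and Section IV proves the main results. Section V revisits the examples of [2].

### A. Notation

We write $|x|$ for the Euclidean norm, $\hat x=x/|x|$, and $\pi_x$ for the orthogonal projection onto $x^\perp$. The spectral norm of a matrix is $\|\cdot\|$, and $\dagger$ denotes the pseudoinverse. An oriented plane is identified with $\mathbb C$, with $x\times y$ the imaginary part of $\bar xy$. A dot between vectors denotes the real inner product. For unit vectors $q,q'$ and $r,r'\ge0$, we often use

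$$|rq-r'q'|^2=(r-r')^2+rr'|q-q'|^2. \tag{1}$$

Constants in $O(\cdot)$ depend only on the problem data. "Small $T$" means $0<T\le T_0$, where $T_0$ depends on the data and on any direction or parameter fixed beforehand. Derivatives of Lipschitz functions are understood almost everywhere.

## II. Problem Statement

We consider

$$\dot x=f(x)+G(x)u,\qquad x(0)=0,$$

where $x\in\mathbb R^n$, $n\ge2$, and $u$ lies in the closed unit ball $\mathcal U\subset\mathbb R^m$. The data are $a=f(0)$, $G_0=G(0)$, and Lipschitz bounds $L_f\ge0$ and $L_G>0$ for $f$ and $G$, the latter in the spectral norm. We set $L=L_f+L_G$. The set of pairs $(f,G)$ consistent with the data is $\mathcal D_{con}$.

### A. Assumptions and Technical Requirements

*Assumption 1:* The matrix $G_0$ has rank $n$.

This covers the rank-deficient systems of [2] whose rank is at least two. Their trajectories stay in the image of $G_0$, which we take as the state space. Conversely, a consistent pair on that subspace, composed with the orthogonal projection, has the form required in [2].

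*Assumption 2:* $|G_0^\dagger a|<1$.

After an orthogonal change of inputs, $G_0=[A\ \ 0]$, where $A$ is symmetric with eigenvalues $\sigma_1\ge\dots\ge\sigma_n>0$. We suppress zero columns and the corresponding input coordinates. Define

$$\kappa=\sigma_1/\sigma_n,\qquad \sigma_*=\sigma_n^2/\sigma_1,\qquad h(p)=a\cdot p+|Ap|.$$

Thus $h$ is the support function of $a+G_0\mathcal U$, and $h(p)>0$ for $p\ne0$. We call a two-dimensional subspace $\Pi$ an *invariant plane* if $a\in\Pi$ and $A\Pi=\Pi$.

### B. Guaranteed Reachable Set

Let $\mathcal R^{f,G}(T)$ be the set of states reachable within time $T$. By Assumption 2 a system can wait at the origin, so these states are also reachable at time exactly $T$. With $\mathcal V_x=f(x)+G(x)\mathcal U$, the GRS and GVS are

$$\mathcal R^{\mathcal G}(T)=\bigcap_{(f,G)\in\mathcal D_{con}}\mathcal R^{f,G}(T),\qquad \mathcal V^{\mathcal G}_x=\bigcap_{(f,G)\in\mathcal D_{con}}\mathcal V_x .$$

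Let $\mathcal R^{\mathcal V}(T)\subseteq\mathcal R^{\mathcal G}(T)$ be the reachable set of $\dot x\in\mathcal V_x^{\mathcal G}$, $x(0)=0$. It is the best result that any underapproximation of the GVS can deliver.

The GRS is star-shaped about $0$. Indeed, if $(f,G)$ is consistent and $0<\lambda\le1$, then so is $(f(\lambda\,\cdot),G(\lambda\,\cdot))$. A trajectory $y(t)$ of the latter gives the trajectory $\lambda y(t/\lambda)$ of the former.

*Problem 1:* Decide where $\mathcal R^{\mathcal V}(T)$ can be improved, and determine the best possible improvement.

## III. Guaranteed Velocities

### A. Guaranteed Velocity Set

Near the origin, the GVS is the Minkowski difference of an ellipsoid and a ball, a classical object [12]. Define

$$W_s=\{v\mid p\cdot v\le h(p)-s|p|\ \text{ for all }p\}.$$

*Lemma 1:* (i) Every consistent system satisfies $\mathcal V_x\supseteq f(x)-a+W_{L_G|x|}\supseteq W_{L|x|}$. If $L|x|<\sigma_*$, then $\mathcal V_x^{\mathcal G}=W_{L|x|}$.

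(ii) If $0\le s<\sigma_*$ and $p\neq0$, then $W_s$ contains the ball of radius $\sigma_*-s$ whose boundary passes through $\nabla h(p)-s\hat p$ with outer normal $\hat p$.

*Proof.* The inclusions follow from $|G(x)^Tp|\ge|Ap|-L_G|x||p|$ and $|f(x)-a|\le L_f|x|$. For a unit vector $p$, the consistent system

$$f(x)=a-L_f|x|p,\qquad G(x)=A-L_G|x|\,p\,(Ap)^T/|Ap|$$

has support value $h(p)-L|x|$ in direction $p$ when $L|x|<\sigma_*$. This proves (i).

For orthonormal $p,e$ we have $D^2h(p)p=0$ and

$$e\cdot D^2h(p)e=|\pi_{Ap}Ae|^2/|Ap|=\min_t|A(e+tp)|^2/|Ap|\ge\sigma_*. \tag{2}$$

Hence the positively homogeneous function $h-\sigma_*|\cdot|$ is convex, and its gradient $\nabla h(p)-\sigma_*\hat p$ lies in $W_{\sigma_*}$. The ball of radius $\sigma_*-s$ about this point lies in $W_s$. ∎

Solutions of $\dot x\in\mathcal V^{\mathcal G}_x$ have speed at most $|a|+\sigma_1$. Thus, for small $T$, $\mathcal R^{\mathcal V}(T)$ is the reachable set of $\dot x\in W_{L|x|}$. The reachable sets of this inclusion are star-shaped, by the same rescaling as above.

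### B. Extremal Trajectories

An *extremal* on $[0,T]$ is a Lipschitz solution of

$$\dot x=\nabla h(p)-r(L_G\hat p+L_fP),\qquad \dot p=|p|(L_G\hat x+L_fQ), \tag{3}$$

with $x(0)=0$, $|p(0)|=1$, and $r=|x|>0$ for $t>0$. We use two choices of $(P,Q)$.

- A *free extremal* has $P=\hat p$ and $Q=\hat x$.
- A *monotone extremal* lies in an oriented invariant plane and has $P=e^{-i\gamma}\hat x$ and $Q=e^{i\gamma}\hat p$, with $\gamma(t)$ specified below.

In both cases $\hat p\cdot P=\hat x\cdot Q$, so

$$\tfrac{d}{dt}(p\cdot x)=h(p)>0. \tag{4}$$

The direction $\hat x$ extends continuously to $t=0$ as the direction of $\nabla h(p(0))$. For a planar extremal, let $\phi$ and $\psi$ be the polar angles of $x$ and $p$. By (4), we can take $\beta=\phi-\psi\in(-\pi/2,\pi/2)$.

For a monotone extremal, $\gamma$ must be continuous and nondecreasing, with values in $[\min\beta,\max\beta]$. Moreover, the function

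$$M(t)=\int_0^t r|p|\sin(\beta-\gamma)\,ds$$

must satisfy

$$M\ge0,\qquad M(T)=0,\qquad \gamma\text{ is constant on each component of }\{M>0\}. \tag{5}$$

These conditions make $\gamma$ a weighted isotonic regression of $\beta$. At interior zeros of $M$ we have $\dot M=0$, so $\gamma=\beta$. For $0<s<t<T$, taking the first and last zero of $M$ in $[s,t]$, if there are any, shows that

$$\gamma(t)-\gamma(s)=\beta(t')-\beta(s')\quad\text{for some }s\le s'\le t'\le t. \tag{6}$$

We next describe how extremals turn. A *frame* is an orthonormal pair $(p_0,e)$ such that $v=\nabla h(p_0)$ satisfies

$$\hat v=\cos\beta_0\,p_0+\sin\beta_0\,e,\qquad 0\le\beta_0<\pi/2.$$

Frames form a compact set. With $c=|Ap_0|$, $K=D^2h(p_0)$, and $\nu=-\sin\beta_0\,p_0+\cos\beta_0\,e$, define

$$\chi=\sqrt{\frac{e\cdot Ke}{c}},\qquad w=\frac12\Big(\nu+\frac{\pi_vKe}{|v|}\Big),\qquad \omega=|w|.$$

Since $Kp_0=0$ and $|v|\cos\beta_0=h(p_0)$,

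$$\omega\ge w\cdot\nu=\frac12\Big(1+\frac{\chi^2c\,h(p_0)}{|v|^2}\Big)>\frac12. \tag{7}$$

If the frame spans an invariant plane, then $w=\omega\nu$, so the first inequality is an equality.

The frame of an extremal is the one with $p_0=p(0)$. When $\beta_0=0$, we choose any $e$, within the plane if the extremal is planar. For a unit vector $d$, let $p_d$ be the outer unit normal of $a+G_0\mathcal U$ where the ray $\mathbb R_+d$ leaves it. Then $p_d$ is smooth in $d$, and $p(0)=p_{\hat x(0)}$. If $p_d\ne d$, the *frame of $d$* is the unique frame with $p_0=p_d$.

*Lemma 2:* Let $T$ be small. For an extremal, set $\varepsilon=L\sin\beta_0$ and $u=Ap/|Ap|$. There is a unit vector $e'\perp u(0)$ such that

$$\dot{\hat p}=\varepsilon(e+O(T)),\qquad \dot u=\varepsilon(\chi e'+O(T)),\qquad \dot{\hat x}=\varepsilon(w+O(T)).$$

Moreover, $\dot{\hat x}$ is $O(\varepsilon)$-Lipschitz and $\dot x$ is $O(1)$-Lipschitz.

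*Proof.* Let $\delta$ be the largest angle between $\hat x$ and $\hat p$ on $[0,T]$. For both kinds of extremal, $|P-\hat x|\le\delta$ and $|Q-\hat p|\le\delta$. Hence $\dot{\hat p}=\pi_p(L_G\hat x+L_fQ)=O(\delta)$. Also $r=O(t)$. Write

$$\dot x=F-Lx,\qquad F=\nabla h(p)+r\eta,\qquad \eta=L_G(\hat x-\hat p)+L_f(\hat x-P).$$

Let $\tau=(e^{Lt}-1)/L$, and let primes on $F$ and $z$ denote $\tau$-derivatives. The vector

$$z=e^{Lt}x/\tau=\tau^{-1}\int_0^\tau F(s)\,ds$$

has direction $\hat x$. From $F=v+O(\delta\tau)$ we get $z=v+O(\delta\tau)$ and $z'=(F-z)/\tau=O(\delta)$. Thus $\dot{\hat x}=O(\delta)$ and $\delta\le\beta_0+O(\delta T)$, so $\delta=O(\varepsilon)$.

Using (6) in the monotone case, $\hat x,\hat p,P,Q$ are therefore $O(\varepsilon)$-Lipschitz. Since $\gamma$ lies in the range of $\beta$, both $P-\hat p$ and $Q-\hat x$ are $O(\varepsilon T)$. It follows that $\dot{\hat p}$ and $\eta$ are $O(\varepsilon)$-Lipschitz, with

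$$\dot{\hat p}(0)=\varepsilon e+O(\varepsilon T),\qquad \eta(0)=L(\hat v-p_0)+O(\varepsilon T).$$

This proves the estimate for $\dot{\hat p}$. The estimate for $\dot u=\pi_uA\dot{\hat p}/|A\hat p|$ follows from (2).

Because $\dot r=|v|+O(t)$, we now have $F'=F_1+O(\varepsilon\tau)$, where $F_1=K\dot{\hat p}(0)+|v|\eta(0)$. Consequently,

$$z'=\tau^{-2}\int_0^\tau sF'(s)\,ds=\tfrac12F_1+O(\varepsilon\tau),\qquad z''=\frac{F'-2z'}{\tau}=O(\varepsilon).$$

Finally, $-\pi_vp_0=\sin\beta_0\,\nu$ gives $\pi_vF_1/(2|v|)=\varepsilon(w+O(T))$. The remaining claims follow. ∎

For $d$ in an oriented invariant plane, let $\beta_d$ be the signed angle from $p_d$ to $d$. An extremal in that plane has $\beta(0)=\beta_{\hat x(0)}$. If $\hat x(T)=d$, Lemma 2 therefore gives

$$|\beta_d-\beta(0)|=O(T|\beta(0)|). \tag{8}$$

*Lemma 3:* (i) For every $T>0$ and unit vector $d$, there is a free extremal with $\hat x(T)=d$. It can be chosen in any invariant plane containing $d$.

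(ii) Let $L_f>0$ and let $T$ be small. For every unit vector $d$ in an invariant plane, oriented so that $\beta_d\ge0$, there is a monotone extremal with $\hat x(T)=d$ and $\beta(0)\ge0$.

*Proof.* For (ii), minimize $J=\int_0^Th(p)\,dt$ over planar solutions of

$$\dot p=L_G|p|q+L_fe^{i\gamma}p,\qquad p(T)\cdot d=1,$$

where $q$ is measurable with $|q|\le1$, and $\gamma:[0,T]\to[-\pi/2,\pi/2]$ is nondecreasing. Since $|\dot p|\le L|p|$ and $h$ is positive on the unit sphere, minimizing sequences are bounded and bounded away from zero. A minimizer exists by the Arzelà–Ascoli theorem for $p$, weak-$*$ compactness for $q$, and Helly's selection theorem for $\gamma$.

Let $x$ solve the linear equation

$$\dot x=\nabla h(p)-L_G(q\cdot x)\hat p-L_fe^{-i\gamma}x,\qquad x(0)=0.$$

Then (4) holds, so $x\ne0$ for $t>0$, and $\beta$ is continuous on $[0,T]$ with $|\beta|<\pi/2$. Differentiating $x\cdot\delta p$ gives the first variation

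$$\delta J=x(T)\cdot\delta p(T)-\int_0^T\big(L_G|p|\,x\cdot\delta q+L_f\dot M\,\delta\gamma\big)dt.$$

Minimality gives $q=\hat x$, $\hat x(T)=d$, and $\int\dot M(\tilde\gamma-\gamma)\,dt\le0$ for every admissible $\tilde\gamma$.

Take $\tilde\gamma$ to be $\gamma$ truncated to $[\min\beta,\max\beta]$. The integrand is positive wherever $\tilde\gamma\neq\gamma$, so $\gamma$ already lies in that range on $(0,T)$. We define its endpoint values by one-sided limits. Small positive multiples of $\pm1$, $\mathbf 1_{[t,T]}$, and $\pm\gamma$ are now admissible variations. They yield, respectively, $M(T)=0$, $M\ge0$, and $\int M\,d\gamma=0$. This is (5).

At an interior zero $t$ of $M$, the one-sided derivatives of $M$ give $\gamma(t+)\le\beta(t)\le\gamma(t-)$. Thus $\gamma$ is continuous. Rescaling $p$ produces a monotone extremal, and (8) gives $\beta(0)\ge0$.

For (i), minimize $J$ subject to $\dot p=L|p|q$ and $p(T)\cdot d=1$, either in $\mathbb R^n$ or in the plane. The same variations of $q$ and $p(T)$ produce a free extremal. ∎

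For small $T$, a free extremal satisfies $\dot x\in W_{Lr}$ by Lemma 1. Any solution of $\dot y\in W_{L|y|}$ satisfies $\frac d{dt}(p\cdot y)\le h(p)$. By (4), $x(T)$ is therefore the farthest point of $\mathcal R^{\mathcal V}(T)$ on its ray.

### C. Worst-Case Dynamics

Given an extremal, suppose that a consistent system satisfies

$$\hat p(t)\cdot(f(y)-a)\le-L_fQ(t)\cdot y, \tag{9}$$

$$|G(y)^T\hat p(t)|\le|A\hat p(t)|-L_G\hat x(t)\cdot y \tag{10}$$

for all $t\in[0,T]$ and $y\in\mathcal R^{f,G}(T)$. By (3), its trajectories obey $\frac d{dt}(p\cdot y)\le h(p)$. Comparison with (4) gives

$$\mathcal R^{\mathcal G}(T)\subseteq\mathcal R^{f,G}(T)\subseteq\{y\mid p(T)\cdot y\le p(T)\cdot x(T)\}. \tag{11}$$

In particular, the GRS contains no point beyond $x(T)$ on its ray.

*Lemma 4:* Fix $0<\theta<1$ and let $T$ be small. Consider an extremal whose frame satisfies $|1-\chi|\le\theta\omega$. If $L_f>0$, assume also that

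$$|\hat p(t)-\hat p(s)|\le|Q(t)-Q(s)|\quad\text{for all }s,t. \tag{12}$$

Then some consistent system satisfies (11).

*Proof.* If $L_f=0$, take $f=a$. Otherwise, (1) and (12) show that $g(\lambda Q(t))=\lambda\hat p(t)$, $\lambda\ge0$, defines a 1-Lipschitz map on a cone. Kirszbraun's theorem [8] states that a Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant. Extend $g$ in this way. Letting $\lambda\to\infty$ in

$$|g(y)-\lambda\hat p|^2\le|y-\lambda Q|^2$$

gives $\hat p\cdot g(y)\ge Q\cdot y$. Hence $f=a-L_fg$ satisfies (9).

To construct $G$, write $\Lambda_q=\dot qq^T-q\dot q^T$ for a unit-vector curve $q$. Solve

$$\dot U=\Lambda_{\hat p}U-U\Lambda_u,$$

starting from an orthogonal matrix with $U(0)u(0)=p_0$ and $U(0)e'=e$. The matrix $U$ remains orthogonal. Both $Uu$ and $\hat p$ solve $\dot q=\Lambda_{\hat p}q$, so $Uu=\hat p$. Consequently $\dot UU^T=\zeta\hat p^T-\hat p\zeta^T$, where $\zeta=\dot{\hat p}-U\dot u$ is orthogonal to $\hat p$. By Lemma 2,

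$$\|\dot U\|=|\zeta|=\varepsilon(|1-\chi|+O(T)),\qquad \tfrac d{dt}(\hat w\cdot\hat x)=\varepsilon(\omega+O(T)).$$

Put $\theta_1=(1+\theta)/2$. For small $T$ we can write $U(t)=\tilde U(\hat w\cdot\hat x(t))$, where $\tilde U$ is $\theta_1$-Lipschitz. Extend $\tilde U$ to $\mathbb R$ by its endpoint values, and define

$$G(y)=A-L_G|y|\,\tilde U(\hat w\cdot\hat y),\qquad G(0)=A.$$

The values of $\tilde U$ are orthogonal. Applying (1) to their action on an arbitrary unit vector shows that $G$ is $L_G$-Lipschitz.

Let $s=L_G|y|$ and $c_t=|A\hat p(t)|$. Reachable states have $s=O(T)$, so we may assume $s\le(1-\theta_1^2)c_t$. Since $A\hat p=c_tU^T\hat p$, identity (1) gives

$$|G(y)^T\hat p|^2\le(c_t-s)^2+c_ts\theta_1^2|\hat y-\hat x|^2\le\big(c_t-s+\tfrac s2|\hat y-\hat x|^2\big)^2.$$

The last expression is $(c_t-s\,\hat x\cdot\hat y)^2$, which proves (10). ∎

The next lemma shows that conditions of this kind are necessary.

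*Lemma 5:* Let $T$ be small. If the endpoint of a free extremal is the farthest point of $\mathcal R^{\mathcal G}(T)$ on its ray, then

$$\big||\dot{\hat p}|-|\dot u|\big|\le|\dot{\hat x}|\quad\text{on }[0,T].$$

If $L_f>0$, then also $|\dot{\hat p}|\le|\dot{\hat x}|$.

*Proof.* For a consistent system, the largest ball about $\dot x(t)$ contained in $\mathcal V_{x(t)}$ has radius

$$\mu(t)=\min_{|q|=1}\big[q\cdot(f(x(t))-\dot x(t))+|G(x(t))^Tq|\big]\ge0.$$

These functions are uniformly Lipschitz in $t$. The set $\mathcal D_{con}$ is compact under locally uniform convergence, and $\max_t\mu$ is continuous on it.

Suppose that $\max_t\mu>0$ for every system. Then, for some common $\delta>0$, every system can use the velocity $(1+\delta)\dot x$ on a parameter interval of length $\delta$. All systems thus reach $x(T)$ with a common positive amount of time to spare. The GVS near $x(T)$ contains a fixed ball about $0$, so all can continue a common distance along the ray. This contradicts the hypothesis.

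Hence some system has $\mu\equiv0$. By Lemma 1, its convex set $\mathcal V_x$ contains a ball with outer normal $\hat p$ at the boundary point $\dot x$. Therefore

$$\hat p\cdot f(x)+|G(x)^T\hat p|=\hat p\cdot\dot x=h(\hat p)-Lr.$$

Both $\hat p\cdot(f(x)-a)\ge-L_fr$ and $|G(x)^T\hat p|\ge|A\hat p|-L_Gr$ must be equalities. With $E(t)=(G_0-G(x(t)))/L_G$, for which $\|E\|\le r$, this forces

$$f(x)=a-L_fr\hat p,\qquad E^T\hat p=ru,\qquad Eu=r\hat p.$$

Now $|\dot x|^2=\dot r^2+r^2|\dot{\hat x}|^2$. If $L_f>0$, the bound $|\frac d{dt}(r\hat p)|\le|\dot x|$ gives $|\dot{\hat p}|\le|\dot{\hat x}|$.

Next, $\dot Eu=\dot r\hat p+(r\dot{\hat p}-E\dot u)$, and the two summands are orthogonal. Since $\|\dot E\|\le|\dot x|$,

$$r|\dot{\hat x}|\ge|r\dot{\hat p}-E\dot u|\ge r(|\dot{\hat p}|-|\dot u|). \tag{13}$$

Differentiating $E^T\hat p=ru$ gives the same bound with $\hat p$ and $u$ exchanged. ∎

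*Lemma 6:* Let $a=0$. For a frame, let $\tilde\kappa^2$ be the condition number of the quadratic form $|Ay|^2$ on the plane it spans. If $\tilde\kappa<1+\sqrt2$, then $\omega>|1-\chi|$.

*Proof.* Here $v=A^2p_0/c$ and $|v|\cos\beta_0=c$. In the basis $(p_0,e)$, the form has matrix

$$c^2\begin{bmatrix}1&\tan\beta_0\\ \tan\beta_0&\chi^2+\tan^2\beta_0\end{bmatrix}. \tag{14}$$

Its trace and determinant give

$$k:=\tilde\kappa+\frac1{\tilde\kappa}=\chi+\frac1{\chi\cos^2\beta_0}.$$

In particular, $\chi\ge1/\tilde\kappa$. By (7), $2\omega\ge1+\chi^2\cos^2\beta_0=k/(k-\chi)$. It suffices to prove $2|1-\chi|(k-\chi)<k$.

For $\chi\le1$, the left side is at most $2(\tilde\kappa-1)$, which is less than $k$ exactly when $\tilde\kappa<1+\sqrt2$. For $\chi\ge1$, it is at most $(k-1)^2/2$, which is less than $k$ because $2\le k<2\sqrt2$. ∎

## IV. Reachable Set

### A. Limits of the Ball Underapproximation

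Let $\bar{\mathcal R}(T)$ be the reachable set of the system in [2, Theorem 3],

$$\dot x=a+(\sigma_n-L|x|)u,\qquad |u|\le1,\qquad L|x|\le\sigma_n. \tag{15}$$

When $A=\sigma I$, this is the inclusion $\dot x\in W_{L|x|}$.

*Theorem 1:* Let $A=\sigma I$ and $0<|a|<\sigma$. For every $T>0$,

$$\mathcal R^{\mathcal G}(T)\cap\{y\mid a\cdot y\le0\}=\bar{\mathcal R}(T)\cap\{y\mid a\cdot y\le0\}.$$

*Proof.* Fix a unit vector $d$ with $a\cdot d\le0$. Take a free extremal with $\hat x(T)=d$ in a plane $\Pi$ containing $a$ and $d$. It suffices to show that $x$ solves (15) and that (11) holds. Choose coordinates on $\Pi$ in which $a=-\alpha<0$. Then (3) gives

$$\dot r=(\sigma-Lr)\cos\beta-\alpha\cos\phi,\qquad \dot\psi=L\sin\beta,\qquad r\dot\beta=\alpha\sin\phi-\sigma\sin\beta.$$

We first show that $x$ stays in the half-space. Initially $\alpha\sin\phi=\sigma\sin\beta$, so the last equation keeps $\sigma|\sin\beta|\le\alpha$. The Hamiltonian $h(p)-Lr|p|$ is constant and positive, so $0<Lr<2\sigma$ for $t>0$. Whenever $\cos\phi=0$ and $t>0$, the quantity

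$$r\dot\phi=\alpha\sin\phi-(\sigma-Lr)\sin\beta$$

thus has the sign of $\sin\phi$, and $\cos\phi$ has negative derivative. Since $\cos\phi(T)\ge0$, we may take $|\phi|\le\pi/2$ throughout. The equation for $\dot r$ then gives $Lr<\sigma$, so $x$ solves (15).

Next, (3) gives

$$\tfrac d{dt}|p|=L|p|\cos\beta,\qquad \tfrac d{dt}(r\sin\phi)=(\sigma-Lr)\sin\psi,\qquad \tfrac d{dt}(|p|r\sin\beta)=\alpha|p|\sin\psi.$$

Combining these identities,

$$\tfrac d{dt}\big(|p|r^2\dot\beta\big)=L\alpha|p|r\cos\phi\,\sin\beta.$$

Hence $|p|r^2\beta\dot\beta$ is nondecreasing from $0$, and $|\beta|$ is nondecreasing. After a reflection, $\beta\ge0$. Then $\beta$ and $\psi$ are both nondecreasing, and $\alpha<\sigma$ gives $\phi(0)\ge\beta(0)$. Therefore

$$0\le\psi\le\phi\le\pi/2,\qquad |\psi(t)-\psi(s)|\le|\phi(t)-\phi(s)|.$$

For $0\le\vartheta\le\pi$, define

$$\Theta(\vartheta)=\max\Big\{0,\ \max_t\big(\psi(t)-|\vartheta-\phi(t)|\big)\Big\}.$$

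This function is 1-Lipschitz, with $\Theta(\phi(t))=\psi(t)$ and $0\le\Theta(\vartheta)\le\min\{\vartheta,\pi-\vartheta\}$. Extend it to an odd $2\pi$-periodic function. By (1), $g(y)=|y|e^{i\Theta(\arg y)}$ is 1-Lipschitz on $\Pi$. Set

$$f(y)=a-L_fg(y),\qquad G(y)=\max\{\sigma-L_G|y|,0\}\,I.$$

Extend both maps to $\mathbb R^n$ through the orthogonal projection onto $\Pi$. Projections of trajectories are trajectories, so we need only consider $y\in\Pi$. Since $g(\lambda\hat x)=\lambda\hat p$ for $\lambda\ge0$, (9) follows as in Lemma 4.

Where the distance from $y$ to the ray $\mathbb R_+a$ exceeds $\sigma/L_G$, we have $G(y)=0$. The gradient $q$ of this distance is $\hat y$ in the right half-plane and $\pm i$ in the left. In either case $q\cdot a\le0$, and the bounds on $\Theta$ give $q\cdot g(y)\ge0$. No trajectory can therefore exceed that distance. Since $\hat x\cdot a\le0$, every reachable $y$ satisfies $L_G\hat x\cdot y\le\sigma$. This gives (10), and hence (11). ∎

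Consequently, no underapproximation using only $a$, $\sigma_n$, $L_f$, and $L_G$ can add a state in this half-space to $\bar{\mathcal R}(T)$ when $0<|a|<\sigma_n$.

### B. Limits of Guaranteed Velocities

*Theorem 2:* Fix a unit vector $d$ with $p_d\ne d$, and evaluate $\chi$ and $\omega$ at its frame. Let $\omega_*=|1-\chi|$ if $L_f=0$, and $\omega_*=\max\{1,|1-\chi|\}$ if $L_f>0$. For all small $T$:

(i) If $\omega>\omega_*$, then $\mathcal R^{\mathcal G}(T)$ and $\mathcal R^{\mathcal V}(T)$ agree on $\mathbb R_+d$.

(ii) If $\omega<\omega_*$, then $\mathcal R^{\mathcal G}(T)$ extends strictly farther along $\mathbb R_+d$.

*Proof.* Take a free extremal with $\hat x(T)=d$. By Lemma 2, its frame tends to that of $d$ as $T\to0$, and in particular $\varepsilon>0$. In case (i), Lemma 2 gives (12) when $L_f>0$, so Lemma 4 applies. In case (ii), the rates in Lemma 2 violate one of the conclusions of Lemma 5. ∎

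For $A=\sigma I$, we have $\chi=1$, and (7) becomes

$$\omega=1-\frac{a\cdot v}{2|v|^2}.$$

Thus, if $L_f>0$, the conclusion of Theorem 1 fails for small $T$ in every direction $d\ne\hat a$ with $a\cdot d>0$.

*Theorem 3:* Let $a=0$ and $L_f=0$. If $\kappa<1+\sqrt2$, then $\mathcal R^{\mathcal V}(T)=\mathcal R^{\mathcal G}(T)$ for all small $T$. If $\kappa\ge1+\sqrt2$, then $\mathcal R^{\mathcal V}(T)\subsetneq\mathcal R^{\mathcal G}(T)$ for all small $T$.

*Proof.* Let $\kappa<1+\sqrt2$. Every frame has $\tilde\kappa\le\kappa$. By Lemma 6 and compactness, a single $\theta<1$ satisfies $|1-\chi|\le\theta\omega$ for all frames. Lemmas 3 and 4 give equality on every ray, with a common horizon.

Let $\kappa\ge1+\sqrt2$, and rescale space and time so that $\sigma_1=L=1$. Work in a plane spanned by eigenvectors for $\sigma_1$ and $\sigma_n$, with the former on the real axis. At that axis,

$$\chi=1/\kappa,\qquad \omega=(1+\chi^2)/2\le1-\chi.$$

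We keep these values of $\chi$ and $\omega$ for the rest of the proof.

Suppose that the two sets are equal for some small $T$. Take planar free extremals whose final directions $d\ne1$ tend to $1$. By (8) and Lemma 2, $0\ne\psi(0)\to0$ and $\varepsilon=O(|\psi(0)|)$. The functions $(\phi,\psi)/\psi(0)$ are thus uniformly bounded and uniformly Lipschitz. A subsequence converges uniformly to a pair $(\Phi,\Psi)$. Passing to the limit in the integral forms of

$$\dot\psi=\sin(\phi-\psi),\qquad \tfrac d{dt}(r\sin\phi)=\big(\chi^2/|A\hat p|-r\big)\sin\psi,$$

and of the equation for $r$, we obtain

$$r=1-e^{-t},\qquad \dot\Psi=\Phi-\Psi,\qquad \Psi(0)=1,\qquad \Phi=\frac1r\int_0^t(\chi^2-r)\Psi\,ds.$$

These equations show by induction that $\Phi$ and $\Psi$ are smooth up to $t=0$. With $b=1-\chi^2$, their expansions are

$$\Psi=1-bt+\frac{b^2}{4}t^2+O(t^3),\qquad \Phi=\chi^2-\omega bt+\frac{b^2(3+\chi^2)}{12}t^2+O(t^3).$$

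For sufficiently small $t>0$, therefore,

$$|\Phi(t)-\Phi(0)|-\omega|\Psi(t)-1|=-\frac{b^2(3-\chi^2)}{24}t^2+O(t^3)<0. \tag{16}$$

On the other hand, the polar angle of $u$ is $\arctan(\chi\tan\psi)$. Lemma 5 thus gives $|\dot\phi|\ge(1-\chi-o(1))|\dot\psi|$ along the sequence. By Lemma 2, $\dot\phi$ does not change sign. Integrating and passing to the limit yields

$$|\Phi(t)-\Phi(0)|\ge(1-\chi)|\Psi(t)-1|\ge\omega|\Psi(t)-1|,$$

which contradicts (16). ∎

The conclusion of [2] asks whether bounding perturbations in the Frobenius norm would lead to better guaranteed velocities. Near the origin it does not, although it can enlarge the GRS.

*Corollary 1:* Suppose that $L_G$ is a Lipschitz bound in the Frobenius norm. Then the GVS is unchanged for $L|x|<\sigma_*$. If $a=0$, $L_f=0$, and $1<\kappa<1+\sqrt2$, the GRS is strictly larger than under the spectral bound for all small $T$.

*Proof.* The perturbations of $G$ in the proof of Lemma 1 are multiples of a fixed rank-one matrix, so they remain consistent. This proves the first claim.

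The proof of Lemma 5 also remains valid. Since $E$ now has Frobenius norm at most $r$, it must equal $r\hat pu^T$. Thus $E\dot u=0$, and (13) gives $|\dot{\hat x}|\ge|\dot{\hat p}|$. This fails for a fixed direction close to, but not on, the real axis in the proof of Theorem 3, because there $\omega$ is close to $(1+\kappa^{-2})/2<1$. The new GRS therefore strictly contains $\mathcal R^{\mathcal V}(T)$, which equals the original GRS by Theorem 3. ∎

### C. Exact Guaranteed Reachable Set

A solution of $\dot x\in\mathcal V_x^{\mathcal G}$ prescribes the same path and the same timing for every system. We now prescribe only the path. A system may fall behind on one part of a monotone extremal, but the Lipschitz bound lets it recover the time elsewhere.

*Theorem 4:* Let $L_f>0$, and let $\Pi$ be an invariant plane in which every frame satisfies $\omega>|1-\chi|$. Let $T$ be small. For every monotone extremal in $\Pi$ with $\beta(0)\ge0$:

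(i) Every consistent system can follow the path of $x$ from $0$ to $x(T)$ in time at most $T$.

(ii) Some consistent system satisfies (11).

Consequently, $\mathcal R^{\mathcal G}(T)\cap\Pi$ is the union of the segments $[0,x(T)]$ over these extremals, taken with both orientations of $\Pi$. This set is convex and equals the orthogonal projection of $\mathcal R^{\mathcal G}(T)$ onto $\Pi$.

*Proof.* Lemma 2 gives

$$\dot\psi=\varepsilon(1+O(T)),\qquad \dot\phi=\varepsilon(\omega+O(T)),\qquad \ddot\phi=O(\varepsilon). \tag{17}$$

The polar angles of $\hat p$ and $Q$ are $\psi$ and $\psi+\gamma$. Since $\psi$ and $\gamma$ are nondecreasing and vary by $O(T)$, (12) holds. Compactness provides a common $\theta<1$ for the frames in $\Pi$, and Lemma 4 proves (ii).

For (i), fix any consistent system, which need not preserve $\Pi$. Define

$$\Delta(t)=f(x(t))-a+L_fe^{-i\gamma(t)}x(t)\in\mathbb R^n.$$

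We claim that

$$\int_0^Tp\cdot\Delta\,dt\ge\int_0^T\frac{|\Delta|^2}{4L_fr}\,dt. \tag{18}$$

The Lipschitz bound between $0$ and $x(t)$ reads $|\Delta-L_frP|\le L_fr$, so

$$P\cdot\Delta\ge\frac{|\Delta|^2}{2L_fr}. \tag{19}$$

At interior zeros of $M$, we have $P=\hat p$. Since $|p|\ge1/2$, the inequality between the integrands in (18) holds there.

Consider a component $(t_1,t_2)$ of $\{M>0\}$. Such a component exists only if $\varepsilon>0$. On it $\gamma$ is constant, and the Lipschitz bound along the path reads $|\dot\Delta-L_fe^{-i\gamma}\dot x|\le L_f|\dot x|$. Hence

$$(e^{-i\gamma}\dot x)\cdot\dot\Delta\ge0. \tag{20}$$

We combine (19) and (20) with nonnegative weights. Let

$$N=\frac{M}{x\times\dot x}=\frac M{r^2\dot\phi}\ge0.$$

Then $x\times\frac d{dt}(N\dot x)=\dot M=-x\times e^{i\gamma}p$. Thus there is a scalar function $\rho$ such that

$$e^{i\gamma}p+\tfrac d{dt}(N\dot x)=\rho\hat x,\qquad \rho=|p|\cos(\beta-\gamma)+\dot r\dot N+N\hat x\cdot\ddot x. \tag{21}$$

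To bound $\rho$, put $S=\sin(\beta-\gamma)=O(\varepsilon T)$. We have $M=O(\varepsilon Tt^2)$, so $N=O(T)$. By (17),

$$\dot N=\frac{\dot M-2M\dot r/r}{r^2\dot\phi}+O(T).$$

Use $r=|v|t(1+O(t))$, $\dot r=|v|+O(t)$, and $|p|=1+O(t)$. Since $t_1^2S(t_1)=0$, integration by parts gives

$$\begin{aligned}\dot M-\frac{2M\dot r}{r}&=\frac{|v|}{t}\Big(t^2S(t)-2\int_{t_1}^tsS\,ds\Big)+O(\varepsilon Tt^2)\\&=\frac{|v|}{t}\int_{t_1}^ts^2\dot S\,ds+O(\varepsilon Tt^2).\end{aligned}$$

By (17) and $\omega>1/2$,

$$\dot S=\varepsilon(\omega-1+O(T))\ge-\varepsilon(\omega+O(T)).$$

It follows that $\dot N$ is bounded and $\dot r\dot N\ge-1/3-O(T)$. Hence $\rho\ge2/3-O(T)\ge1/2$.

Multiply the first identity in (21) by $e^{-i\gamma}$, take the inner product with $\Delta$, and integrate by parts. The boundary terms vanish: $N=0$ at positive endpoints, while at $t=0$ the function $N$ is bounded and $\Delta=0$. We obtain

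$$\int_{t_1}^{t_2}p\cdot\Delta\,dt=\int_{t_1}^{t_2}\Big(\rho\,P\cdot\Delta+N(e^{-i\gamma}\dot x)\cdot\dot\Delta\Big)dt\ge\int_{t_1}^{t_2}\frac{|\Delta|^2}{4L_fr}\,dt.$$

Summing over the components proves (18).

It remains to convert (18) into a bound on travel time. Equations (3) are Hamilton's equations for

$$H=h(p)-L_G|x||p|-L_f\,p\cdot e^{-i\gamma}x.$$

Along the extremal $H=p\cdot\dot x$, and $\dot H=-L_f\dot M\dot\gamma=0$ by (5). Thus $H=h(p(0))>0$.

By Lemma 1, $\mathcal V_x$ contains a ball of radius $\sigma_*/2$ with outer normal $\hat p$ at $\dot x+\Delta$. It therefore contains $\dot x+\Delta+\xi$ whenever $|\xi|^2\le-\sigma_*\hat p\cdot\xi$. For a constant $C$, set

$$\lambda=1+\frac{p\cdot\Delta-C|\Delta|^2}{H},\qquad \xi=(\lambda-1)\dot x-\Delta.$$

Then $p\cdot\xi=-C|\Delta|^2$. If $C|\Delta|\le1$, we also have $|\xi|\le C_1|\Delta|$, where $C_1$ depends only on the data. Choose $C=2C_1^2/\sigma_*$. Since $|\Delta|\le2L_fr$, for small $T$ we have $C|\Delta|\le1$, $|p|\le2$, and $\lambda\ge1/2$. Hence $\lambda\dot x\in\mathcal V_x$.

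The system can therefore traverse the path with velocity $\lambda\dot x$, using the input $G(x)^\dagger(\lambda\dot x-f(x))$. Since $1/\lambda\le1-(\lambda-1)+2(\lambda-1)^2$, its travel time satisfies

$$\int_0^T\frac{dt}{\lambda}\le T-\frac1H\int_0^Tp\cdot\Delta\,dt+O(1)\int_0^T|\Delta|^2dt\le T.$$

The last step uses (18) and $r=O(T)$. This proves (i).

By (i) and star-shapedness, the segments lie in $\mathcal R^{\mathcal G}(T)\cap\Pi$. By (ii), the projection of $\mathcal R^{\mathcal G}(T)$ lies in the intersection of the half-planes given by (11). Lemma 3 supplies an extremal in every direction of $\Pi$, so that intersection lies in the union of the segments. All these sets coincide. ∎

*Corollary 2:* Let $L_f>0$. Suppose that either $A=\sigma I$, or $n=2$, $a=0$, and $\kappa<1+\sqrt2$. For small $T$, the entire GRS is the convex body whose boundary consists of the endpoints of monotone extremals with $\beta(0)\ge0$.

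*Proof.* In the first case, every direction lies in an invariant plane, $\chi=1$, and the horizon in Theorem 4 is the same for all these planes. The GRS is then the intersection of the half-spaces (11). In the second case, apply Lemma 6. ∎

The isotonic regression takes a simple form away from $\omega=1$. Fix a direction in $\Pi$ with $p_d\ne d$ and let $T$ be small. If $\omega>1$, then $\beta$ is increasing by (17), and (5) forces $\gamma=\beta$. The extremal is free. If $\omega<1$, then $\beta$ is decreasing, and (6) forces $\gamma$ to be constant. The affine drift $f(y)=a-L_fe^{-i\gamma}y$ on $\Pi$ then satisfies (9), so the worst-case drift can be taken to be a spiral sink.

## V. Numerical Examples

Both examples are taken from [2, Section V] and have $L_f=L_G=1$. All values below come from closed-form expressions.

### A. Three-Dimensional Nonlinear System

The data are $a=0$ and

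$$G_0=\begin{bmatrix}10&3&0\\2&7&0\\0&0&2.5\end{bmatrix}.$$

The set of interest in [2] is the projection onto the first two coordinates. This plane is invariant, with singular values $\sigma_1\approx11.43$ and $\sigma_2\approx5.60$. Their ratio is about $2.04$, below $1+\sqrt2$. Lemma 6 and Theorem 4 thus determine the projection of the GRS exactly for small $T$.

Let $d$ make an angle $\vartheta\in(0,\pi/2)$ with the major axis in this plane. From (7) and (14),

$$2\omega-1=\sigma_1^2\sigma_2^2|A^{-2}d|^2=(\sigma_2/\sigma_1)^2\cos^2\vartheta+(\sigma_1/\sigma_2)^2\sin^2\vartheta.$$

Hence $\omega=1$ at $\vartheta_*=\arctan(\sigma_2/\sigma_1)\approx26.1^\circ$. By Theorem 2, guaranteed velocities are optimal over short horizons in each direction with $\vartheta>\vartheta_*$. They are strictly conservative in each direction with $\vartheta<\vartheta_*$.

### B. Decoupled Quadrocopter Dynamics

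Here $G_0=\sigma I$ with $\sigma\approx111.11$, and $a\approx(-8.73,13.09)$ is a multiple of $(-10,15)$. Stopping the roll and pitch rotation corresponds to reaching $y=(-15,-10)$. Corollary 2 determines the full GRS over short horizons.

Since $a\cdot y=0$, Theorem 1 applies to this target with no restriction on the horizon. The least $T$ for which $y\in\mathcal R^{\mathcal G}(T)$ is therefore exactly the minimum time $T^*$ in which (15) reaches $y$. No other sound method can certify an earlier arrival from these data.

Trajectories of (15) satisfy $\hat y\cdot\dot x\le\sigma-2\hat y\cdot x$, and the straight path to $y$ is feasible. Thus, in seconds,

$$0.196<\frac12\ln\frac{\sigma}{\sigma-2|y|}\le T^*\le\int_0^{|y|}\frac{dr}{\sqrt{(\sigma-2r)^2-|a|^2}}<0.200.$$

## VI. Conclusion and Future Work

Under Assumptions 1 and 2, we have identified settings in which guaranteed velocities cannot be improved and settings in which they must be. For equal singular values, the ball underapproximation is exact against the drift at every horizon. For systems known to be driftless, short-horizon exactness holds precisely below condition number $1+\sqrt2$. Under the hypotheses of Theorem 4, allowing each system its own timing along a common path recovers every missing state in the invariant plane.

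Several questions remain. The horizons in Theorems 2–4 are not explicit, so those theorems are not claimed at the particular times plotted in [2]. Theorem 2 does not decide the general borderline case $\omega=\omega_*$. Under uncertain drift, the directions with $\omega<1$ outside invariant planes still lack an exact description. Finally, when $\omega<|1-\chi|$, we have shown that the GRS is larger than the set generated by the GVS but have not determined it. Doing so appears to require a matrix analogue of (18).
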